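# When Does a Better Waiting List Spare the Living Donor?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A patient who has both a living donor and a place on the cadaveric waiting list calls on the donor in fewer health states when the list improves. She also becomes more selective, so the probability that the donor undergoes surgery can move in either direction. We show that in the model of Alagoz et al. (2007), an arbitrarily small proportional increase in offer frequency can raise this probability from nearly zero to nearly one.

We then ask which improvements never raise it. We consider lists that offer nearly ideal livers, and all finite-state Markov patients for whom an ideal liver is always worth accepting and whose net donor quality lies between a given floor and the ideal. For Poisson offers, we give a necessary and sufficient condition that is checked by solving one scalar differential equation. When the condition fails, the probability can be multiplied by an arbitrarily large factor. For daily decisions, the same equation gives a necessary condition, and a rescaled version gives a sufficient one.

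With Poisson offers, a common increase in frequency always passes the test when liver quality is uniformly distributed, and never passes it when quality has a bell-shaped beta distribution. Thus log-concavity, the classical sufficient condition in stationary search, is not enough when health changes.

*Key words:* organ transplantation; Markov decision processes; optimal stopping; comparative statics; sequential search

## 1. Introduction

A living liver donor accepts the risks of major surgery for someone else's benefit. One reason to enlarge the supply of cadaveric livers is that fewer healthy people should then have to take these risks. For kidneys, there is evidence that cadaveric supply does displace living donation in the aggregate (Beard et al. 2010, Fernandez et al. 2013).

This study considers the corresponding question for a single patient who acts optimally. If her waiting list improves, is her donor less likely to undergo surgery? If not always, which improvements guarantee it without knowledge of how her disease will progress?

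Patient-level models address the acceptance of cadaveric organs (David and Yechiali 1985) and the timing of a living-donor transplant (Alagoz et al. 2004, Kaufman et al. 2017). Alagoz et al. (2007) combine the two decisions in the living-and-cadaveric-donor model (LCDM). In their §4.2, they compare identical patients in two regions, A and B, where B has the better supply. The patient in A turns to her donor at a healthier state, from which they conclude that she is more likely to use the donor. However, the patient in B declines more offers on the way to that state. We show that this second effect can dominate, even under all the hypotheses of their main theorem.

The closest results are in the theory of job search. In a stationary environment, more frequent offers raise the acceptance rate if the offer density is log-concave (Burdett and Ondrich 1985), and van den Berg (1994) weakens this condition considerably. Nonstationary search is studied by van den Berg (1990) and, with a permanent outside option, by Frijters and van der Klaauw (2006). We know of no earlier condition that is necessary and sufficient for the acceptance rate to rise throughout a class of Markov environments. Our main result gives such a condition for Poisson offers, under the restrictions stated in the abstract, and shows that it also decides whether the donor is spared. The offer distribution and its improvement may both depend on health.

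Our analysis borrows two ideas. The first is the differential equation for search with a fixed deadline (Karlin 1962). Katriel (2025) observes that the acceptance rate in that problem is the Arrow–Pratt coefficient of the value as a function of the remaining time. The second is the comparison of decision makers through a concave transformation (Pratt 1964), applied to timing problems by Nachman (1975). We identify the transformation that links two waiting lists, show that it is automatically concave when the acceptance rates along it are ordered, and show that it cannot be improved.

Section 2 defines the model, and §3 states the results. Section 4 gives two numerical examples, and §5 concludes. All proofs are in the appendix.

## 2. Model Formulation

We measure the quality \(l\in(0,1]\) of a liver as a fraction of the reward from an ideal liver. Patient states are grouped into finitely many classes \(j\), such as medical urgency scores. Region \(i\in\{A,B\}\) is described as follows:

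- \(\nu^i_j\): offer measure for class \(j\), a finite measure on \((0,1]\).
- \(a^i_j(x)=\nu^i_j((x,\infty))\): frequency of offers better than \(x\ge0\).
- \(\Phi^i_j(x)=\int_x^\infty a^i_j(y)\,dy\): expected gain from offers for a patient whose reservation quality is \(x\).

A patient has finitely many living states \(h\), from each of which death is reachable. Her data are the same in both regions:

- \(j(h)\) and \(\pi(h)\ge0\): class and priority. Her offers follow the measure \(\pi(h)\nu^i_{j(h)}\).
- \(\alpha(h)>0\): reward from an ideal liver. A liver of quality \(l\) yields \(l\alpha(h)\).
- \(\gamma(h)\ge0\): net donor quality. The living-donor liver yields \(\gamma(h)\alpha(h)\) after the disutility of using it is subtracted.
- \(c(h)\ge0\): reward per unit of time spent waiting.

Let \(\alpha(h)z^i(h)\) be her optimal value in state \(h\) with no offer at hand. We consider two descriptions of time.

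**Daily model.** Health has transition probabilities \(\mathcal H(h'\mid h)\), and the discount factor is \(\lambda\in(0,1]\). Here \(\pi(h)\le1\), and every offer measure has total mass at most \(\bar p<1\). A patient who waits in state \(h\) receives at most one offer on the next day, drawn from \(\pi(h)\nu^i_{j(h)}\) independently of her health transition. With \(b(h)=c(h)/\alpha(h)\) and \(w(h,h')=\lambda\mathcal H(h'\mid h)\alpha(h')/\alpha(h)\), the optimality equations are

\[
z^i(h)=\max\Big\{\gamma(h),\ b(h)+\sum_{h'}w(h,h')\big[z^i(h')+\pi(h)\Phi^i_{j(h)}(z^i(h'))\big]\Big\}.\tag{1}
\]

This is the LCDM in normalized form. To represent a general reward table, give each state its own class and let \(\alpha(h)\) be the reward from the best liver type.

**Poisson model.** Health has transition rates \(q(h,h')\), \(h'\ne h\), and death rates \(d(h)\). The discount rate is \(\delta\ge0\), and offers form a Poisson process with intensity \(\pi(h)\nu^i_{j(h)}\). Set

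\[
\Lambda(h)=\delta+d(h)+\sum_{h'}q(h,h'),\qquad b(h)=\frac{c(h)}{\Lambda(h)\alpha(h)},\qquad w(h,h')=\frac{q(h,h')\alpha(h')}{\Lambda(h)\alpha(h)}.
\]

The optimality equations are

\[
z^i(h)=\max\Big\{\gamma(h),\ b(h)+\sum_{h'}w(h,h')z^i(h')+\frac{\pi(h)}{\Lambda(h)}\Phi^i_{j(h)}(z^i(h))\Big\}.\tag{2}
\]

By uniformization (Puterman 1994), this is the version of the LCDM in which an offer and a change of health never fall in the same period.

In both models, the patient follows the same optimal rule. She accepts an offer if \(l>z^i(h)\). Otherwise, she uses the donor if \(z^i(h)=\gamma(h)\), and waits if not. Her *donor exposure* \(u^i(h)\) is the probability that she eventually uses the donor, starting in state \(h\) with no offer at hand.

**Definition 1.** A patient is *transplant-ready* if \(\gamma(h)\le1\) and \(b(h)+\sum_{h'}w(h,h')\le1\) for all \(h\). For \(\gamma\in(0,1)\), let \(\mathcal P(\gamma)\) be the set of transplant-ready patients with \(\gamma(h)\ge\gamma\) for all \(h\).

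For such a patient, an ideal liver now is at least as good as the living donor, and at least as good as a guaranteed ideal liver later. Her health may both improve and deteriorate.

**Definition 2.** Region B is *\(\gamma\)-sparing* if \(u^B(h)\le u^A(h)\) for every patient in \(\mathcal P(\gamma)\) and every state \(h\).

## 3. Structural Properties

We make two assumptions throughout.

**Assumption 1.** \(a^B_j(x)\ge a^A_j(x)\) for all \(j\) and \(x\). That is, livers above any quality level are offered at least as often in B.

**Assumption 2.** \(a^A_j(x)>0\) for all \(j\) and \(x<1\). That is, every class has some access to nearly ideal livers.

Assumption 1 implies \(z^B\ge z^A\), so every state in which the donor is used in B is also such a state in A. Our first result shows that this inclusion does not order the exposures.

**Proposition 1.** *For every \(k>1\) and \(\epsilon>0\), there is a daily instance with two living states, two liver types, a transplant-ready patient, and \(\nu^B=k\nu^A\), in which*

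\[
u^A(1)<\epsilon\quad\text{and}\quad u^B(1)>1-\epsilon .
\]

*In both regions, the instance satisfies Assumptions 1–3 and all hypotheses of Theorem 3 in Alagoz et al. (2007).*

To exclude such behavior, we need to know how much more selective a patient can become in B. Let

\[
G(x,y)=\max_j\frac{\Phi^B_j(y)}{\Phi^A_j(x)},\qquad 0\le x<1,\ y\ge0 .
\]

**Definition 3.** For \(\kappa\ge1\), the *comparison curve* \(\psi_\kappa\) is the solution on \([\gamma,1)\) of

\[
\psi(\gamma)=\kappa\gamma\,G(\gamma,\psi(\gamma)),\qquad \psi'(x)=\kappa\,G(x,\psi(x)).\tag{3}
\]

*Condition \(C(\kappa)\)* is that

\[
a^B_j(\psi_\kappa(x))\ge a^A_j(x)\quad\text{for all } j \text{ and all } x\in[\gamma,1).\tag{4}
\]

Lemma 2 in the appendix shows that the curve is well defined. It depends only on the two lists and the floor \(\gamma\). We can now state the main result.

**Theorem 1.** *Fix \(\gamma\in(0,1)\). In the Poisson model, the following are equivalent:*

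*(a) Region B is \(\gamma\)-sparing.*

*(b) \(a^B_{j(h)}(z^B(h))\ge a^A_{j(h)}(z^A(h))\) in every state of every patient in \(\mathcal P(\gamma)\).*

*(c) Condition \(C(1)\) holds.*

*If \(C(1)\) fails, then for every \(M\) there is a patient in \(\mathcal P(\gamma)\) with \(u^B(h)>Mu^A(h)>0\) in some state. She can be chosen to have constant donor quality \(\gamma\) and an upper triangular jump matrix with stochastically increasing rows.*

When the condition holds, a patient whose reservation quality is \(x\) in A has reservation quality at most \(\psi_1(x)\) in B. Inequality (4) says that even at this higher standard, she finds acceptable livers at least as often. When the condition fails, no multiplicative guarantee remains, even for a disease that only deteriorates and has the increasing failure rate (IFR) property.

The next theorem carries the test over to daily decisions. Its necessary and sufficient conditions differ by the factor \(1/(1-\bar p)\) in (3).

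**Theorem 2.** *In the daily model, the following hold:*

*(a) If \(C(1/(1-\bar p))\) holds, then B is \(\gamma\)-sparing.*

*(b) If \(C(1)\) fails, then for every \(M\) there is a patient in \(\mathcal P(\gamma)\) with \(u^B(h)>Mu^A(h)>0\) in some state.*

With finitely many liver types, only finitely many points of the curve matter.

**Corollary 1.** *If every \(\nu^A_j\) has finite support, then \(C(\kappa)\) holds if and only if*

\[
\nu^B_j([\psi_\kappa(l),1])\ge\nu^A_j([l,1])
\]

*for every \(j\) and every \(l\in(\gamma,1)\) in the support of \(\nu^A_j\).*

Proposition 2 explains why we restrict attention to transplant-ready patients. Without that restriction, no relevant improvement spares every donor.

**Proposition 2.** *Suppose \(\Phi^B_j(\gamma)>\Phi^A_j(\gamma)\) for some \(j\). In either model and for every \(M\), there is a patient with constant donor quality \(\gamma\), not necessarily transplant-ready, such that \(u^B(h)>Mu^A(h)>0\) in some state.*

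We next consider pure increases in frequency. Suppose there is one class, with \(\nu^A=\nu\) and \(\nu^B=k\nu\), and write \(a\) and \(\Phi\) for the functions associated with \(\nu\). Offer rates and rewards may still vary with health through \(\pi\) and \(\alpha\). Define

\[
K(x)=\frac{\gamma}{\Phi(\gamma)+\gamma a(\gamma)}+\int_\gamma^x\frac{dy}{\Phi(y)},\qquad R(x)=a(x)K(x).
\]

**Theorem 3.** *In the Poisson model with one class, \(\nu^B=k\nu\) is \(\gamma\)-sparing for every \(k>1\) if and only if \(R\) is nondecreasing on \([\gamma,1)\).*

In stationary search, log-concavity is used to make the mean excess \(m=\Phi/a\) nonincreasing. When health changes, the curvature of \(m\) also matters.

**Corollary 2.** *In the setting of Theorem 3, suppose that \(a\) is continuously differentiable and \(m\) is concave on \([\gamma,1)\), and that \(\gamma m'(\gamma)\le m(\gamma)\). Then \(k\nu\) is \(\gamma\)-sparing for every \(k>1\).*

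Our last result allows different classes to gain by different factors.

**Corollary 3.** *In the Poisson model, let every \(\nu^A_j\) be a positive multiple of the same \(\mathrm{Beta}(\beta_1,\beta_2)\) distribution. Let \(\nu^B_j=k_j\nu^A_j\), where \(k_j\ge1\) and \(k=\max_jk_j>1\). For every \(\gamma\in(0,1)\), the following hold:*

*(a) If \(\beta_1=1\), then B is \(\gamma\)-sparing if and only if \(k_j=k\) for all \(j\).*

*(b) If \(\beta_1>1\) and \(\beta_2>1\), then B is not \(\gamma\)-sparing.*

Part (a) includes the uniform distribution. There, a common increase spares every donor, whereas an increase that favors some classes does not, even if all classes gain. The densities in part (b) are log-concave, yet no increase in frequency, however large, is sparing.

## 4. Computational Results

Both examples are illustrative and are not estimated from clinical data.

### 4.1. A Reversal with Daily Decisions

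Consider a patient with two living states, \(\lambda=1\), and a waiting reward of one per day. She moves from state 1 to state 2 with daily probability 0.002, and dies only from state 2, with daily probability 0.2. Table 1 gives the remaining data. Offers are 25% more frequent in B.

**Table 1. Rewards (in Days) and Daily Offer Probabilities**

| | Type 1 | Type 2 | Living donor (net) |
|---|---|---|---|
| Reward in state 1 | 5,000 | 4,200 | 4,000 |
| Reward in state 2 | 4,500 | 3,780 | 3,600 |
| Offer probability in A | 0.0002 | 0.05 | |
| Offer probability in B | 0.00025 | 0.0625 | |

In both regions, she uses the donor exactly when she reaches state 2 without an offer. The value of waiting in state 1 is 4,199.6 days in A and 4,210.0 days in B. She therefore accepts Type 2 livers in A but declines them in B, and

\[
u^A(1)=\frac{0.002(0.9498)}{0.002+0.998(0.0502)}\approx0.036,\qquad
u^B(1)=\frac{0.002(0.93725)}{0.002+0.998(0.00025)}\approx0.833 .
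\]

The better list gives the patient about ten more days of net reward, and raises the donor's probability of surgery from 3.6% to 83.3%.

### 4.2. The Set of Sparing Multipliers

Consider the Poisson model with one class and \(\gamma=0.4\). Let \(\nu^A\) put unit mass on each of the qualities 1, 0.8, and 0.6, and let \(\nu^B=k\nu^A\) with \(k>1\). Here \(\psi_1(x)>x\), so Corollary 1 at \(l=0.8\) requires \(k\ge2\). At \(l=0.6\), it then requires either \(k\ge3\) or \(\psi_1(0.6)\le0.8\).

We have \(\Phi(x)=2.4-3x\) on \([0,0.6]\) and \(\Phi(x)=1.8-2x\) on \([0.6,0.8]\). For \(k\le3\), (3) gives \(\psi_1(0.4)=0.8k/(1+k)\). Separating variables shows that \(\psi_1(0.6)\le0.8\) if and only if

\[
\frac k3\ln2\le\frac13\ln\frac4{1+k}+\frac12\ln3,\qquad\text{that is,}\qquad(1+k)2^k\le12\sqrt3 .
\]

The sparing multipliers \(k>1\) therefore form the set \([2,\bar k]\cup[3,\infty)\), where \(\bar k\approx2.55\). Doubling or tripling the offers spares the donor of every patient in \(\mathcal P(0.4)\), but multiplying them by 2.8 does not.

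## 5. Conclusions and Future Work

A smaller living-donor region in the optimal policy does not imply a smaller risk of surgery for the donor. Evaluations of allocation policies that value donor welfare should therefore compute exposure directly. For transplant-ready patients with Poisson offers, under Assumptions 1 and 2, the comparison curve determines exactly which improvements of the list are safe for all donors above a given quality floor.

Several questions remain. For the daily model, we have not closed the gap between the two conditions of Theorem 2. The patients that produce unbounded ratios may have many states per class and small exposure in both regions, and the largest absolute increase for a given pair of lists is unknown. We also take the offer measures as given, although in practice they depend on the decisions of other patients.

## Appendix. Proofs of the Results

We begin with two lemmas that are used throughout.

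**Lemma 1.** *Each of (1) and (2) has a unique nonnegative solution. Any \(y\ge0\) that satisfies the equation with "\(\ge\)" in place of "\(=\)" dominates that solution. In particular, \(z^A\le z^B\), and \(z^B\le1\) for a transplant-ready patient.*

*Proof.* The matrix \(w\) is similar to a transient substochastic matrix, so its spectral radius is less than one. In (1), the map \(x\mapsto x+\pi\Phi(x)\) is nondecreasing and 1-Lipschitz. Equation (2) is equivalent to

\[
z(h)=\max\Big\{\gamma(h),\,J_h\Big(b(h)+\sum_{h'}w(h,h')z(h')\Big)\Big\},
\]

where \(J_h\), the inverse of \(x\mapsto x-(\pi(h)/\Lambda(h))\Phi_{j(h)}(x)\), is also nondecreasing and 1-Lipschitz. The same equivalence holds for the inequalities.

In both cases we have a monotone operator \(F\) with \(|Fy-Fy'|\le w|y-y'|\). Its iterates converge to a unique fixed point, and they decrease from any \(y\) with \(y\ge Fy\). For the last two claims, take \(y=z^B\) in region A and \(y\equiv1\) in region B. ∎

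**Lemma 2.** *Problem (3) has a unique solution \(\psi=\psi_\kappa\). It is continuously differentiable and strictly increasing, and \(x\le\psi(x)<1\). Extend it by \(\psi(x)=x\psi(\gamma)/\gamma\) on \([0,\gamma]\) and \(\psi(1)=1\). If \(C(\kappa)\) holds, then \(\psi\) is concave on \([0,1]\).*

*Proof.* The function \(G\) is nonincreasing in \(y\) and is Lipschitz when \(x\) is bounded away from 1. It satisfies \(G(x,x)\ge1\), \(G(x,1)=0\), and \(G(x,y)>0\) for \(y<1\). Hence the first equation in (3) has a unique root, which lies in \([\gamma,1)\), and the differential equation has a unique solution on \([\gamma,1)\).

Because the constant 1 solves the differential equation, \(\psi<1\), and so \(\psi'>0\). Wherever \(\psi(x)<x\) we would have \(\psi'(x)\ge1\), so \(\psi\) cannot pass below the diagonal.

Now let \(s_j(x)=\Phi^B_j(\psi(x))/\Phi^A_j(x)\). This function is locally Lipschitz, and \(\psi'\ge s_j\). Under \(C(\kappa)\), its right derivative satisfies

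\[
s_j'(x)=\frac{s_j(x)a^A_j(x)-\psi'(x)a^B_j(\psi(x))}{\Phi^A_j(x)}
\le\frac{s_j(x)\,[a^A_j(x)-a^B_j(\psi(x))]}{\Phi^A_j(x)}\le0 .
\]

Therefore \(\psi'=\kappa\max_js_j\) is nonincreasing on \([\gamma,1)\). By (3), \(\psi'(\gamma)=\psi(\gamma)/\gamma\), and \(\psi\) is continuous at 1. Concavity on \([0,1]\) follows. ∎

**Proof of Proposition 1.** Take \(s>0\) small, and set \(p_1=s^3\), \(\eta=s^2\), and \(p_2=s\). Let \(\lambda=1\), \(\alpha=(5,4)\), \(c\equiv\eta\), \(\pi\equiv1\), and \(\gamma(h)\equiv1/2\). The donor reward arises, for example, from an ideal liver with disutility \(\alpha(h)/2\). Let \(\mathcal H(1\mid1)=1-\eta\), \(\mathcal H(2\mid1)=\eta\), and \(\mathcal H(2\mid2)=1/2\), with death otherwise. In both states, livers of qualities 1 and \(l\in(3/5,1)\) are offered with probabilities \(\theta p_1\) and \(\theta p_2\), where \(\theta=1\) in A and \(\theta=k\) in B.

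The patient is transplant-ready, her rewards are positive and nonincreasing, and \(\mathcal H\) is IFR. Conditions (3), (4), and (5) of Alagoz et al. (2007) reduce to \(1<5/4\), \(\eta\le1/2\), and \(1/4\le1/2\), respectively.

For small \(s\), she uses the donor in state 2 unless she has an offer. The value of waiting in state 1 is the root \(v_\theta\) of the strictly decreasing function

\[
f_\theta(v)=\eta(3-v)+\theta\big\{(1-\eta)[p_1(5-v)^++p_2(5l-v)^+]+\eta[2p_1+(4l-2)p_2]\big\}.
\]

For small \(s\), we have \(3<v_\theta<5\). Thus she does not use the donor in state 1, and she accepts an ideal liver.

For \(\bar\theta=(1+k)/2\), the quantity \(f_{\bar\theta}(5l)\) is positive at \(l=3/5\) and negative at \(l=1\). Choose \(l\) to make it zero. The expression in braces is positive, so \(f_1(5l)<0<f_k(5l)\), and hence \(v_1<5l<v_k\). In state 1, quality \(l\) is accepted in A and declined in B. Consequently,

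\[
u^A(1)=\frac{\eta(1-p_1-p_2)}{\eta+(1-\eta)(p_1+p_2)},\qquad
u^B(1)=\frac{\eta(1-kp_1-kp_2)}{\eta+(1-\eta)kp_1}.
\]

These tend to 0 and 1 as \(s\to0\). ∎

The next lemma turns one reversal of acceptance rates into an unbounded reversal of exposure. Call a Poisson patient *simple* if \(\alpha\equiv1\), \(\gamma(h)\equiv\gamma\), \(\delta=0\), \(\Lambda\equiv1\), and no state can be visited twice. For such a patient, \(w\) is the jump matrix.

**Lemma 3.** *Let \(U\subset(\gamma,\infty)^2\) be open, and suppose that for some class \(j\) and constants \(a'>a''\),*

\[
a^A_j(x)\ge a'>a''\ge a^B_j(y)\quad\text{for all }(x,y)\in U.
\]

*Suppose a simple patient has \(z^A>\gamma\) in all states and \((z^A(g),z^B(g))\in U\) in some state \(g\). Then, in either model and for every \(M\), some patient with constant donor quality \(\gamma\) has \(u^B(h)>Mu^A(h)>0\) in some state. She is transplant-ready if the given patient is.*

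*Proof.* Add states \(f_1,\dots,f_{N+1}\) with no waiting reward, keeping the patient simple. State \(f_{N+1}\) has priority zero and leads to death, so the donor is used there. For \(s\le N\), state \(f_s\) has class \(j\) and priority \(\tau\). It leads to \(f_{s+1}\) with probability \(\epsilon\) and to \(g\) otherwise.

By backward induction in (2), the values of the new states are at most \(Z=\max\{1,z^B(g)\}\). Hence

\[
|z^i(f_s)-z^i(g)|\le\epsilon Z+\tau\Phi^B_j(0),\qquad s\le N .
\]

Choose \(\epsilon,\tau>0\), independently of \(N\), so small that every pair \((z^A(f_s),z^B(f_s))\), \(s\le N\), lies in \(U\). The donor is then used only in \(f_{N+1}\), and

\[
u^i(f_1)=\prod_{s=1}^N\frac{\epsilon}{1+\tau a^i_j(z^i(f_s))},\qquad
\frac{u^B(f_1)}{u^A(f_1)}\ge\Big(\frac{1+\tau a'}{1+\tau a''}\Big)^N.\tag{5}
\]

The last expression exceeds \(M\) for large \(N\).

For the daily model, fix such an \(N\) and take \(\eta>0\) small. Use \(\lambda=1\), transition matrix \((1-\eta)I+\eta w\), waiting rewards \(\eta c\), and priorities \(\eta\pi\). Equation (1) becomes

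\[
\max\Big\{\gamma-z(h),\ c(h)+\sum_{h'}w(h,h')z(h')+\pi(h)\Phi^i_{j(h)}(z(h))-z(h)+O(\eta)\Big\}=0,
\]

where \(w\), \(c\), and \(\pi\) are those of the Poisson patient. By backward induction, the daily values converge to the Poisson values as \(\eta\to0\). For small \(\eta\), the donor is therefore still used only in \(f_{N+1}\), and the pairs still lie in \(U\). Conditioning on the first day gives the product in (5), at the daily values, with each factor multiplied by \(1+O(\eta)\). The ratio still exceeds \(M\) for small \(\eta\). Both constructions preserve transplant-readiness. ∎

**Proof of Theorem 1.** Write \(\psi=\psi_1\).

*(c) implies (b).* Take a patient in \(\mathcal P(\gamma)\). Let \(z=z^A\), whose values lie in \([\gamma,1]\), and let \(y(h)=\psi(z(h))\). Then \(y(h)\ge z(h)\ge\gamma(h)\).

Fix \(h\), and set \(j=j(h)\), \(t=\pi(h)/\Lambda(h)\), and \(\mu=b(h)+\sum_{h'}w(h,h')z(h')\). By Definition 1, \(\mu\) is a convex combination of \(1\), the values \(z(h')\), and \(0\). Lemma 2 and Jensen's inequality give

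\[
\psi(\mu)\ge b(h)+\sum_{h'}w(h,h')y(h').\tag{6}
\]

By (2), \(z(h)-\mu\ge t\Phi^A_j(z(h))\). If \(z(h)<1\), concavity and (3) give

\[
y(h)-\psi(\mu)\ge\psi'(z(h))\,(z(h)-\mu)\ge t\,\psi'(z(h))\,\Phi^A_j(z(h))\ge t\,\Phi^B_j(y(h)).\tag{7}
\]

If \(z(h)=1\), the outer inequality in (7) holds because \(\Phi^B_j(1)=0\). By (6) and (7), \(y\) satisfies (2) for region B with "\(\ge\)". Lemma 1 yields \(z^B\le\psi(z^A)\). By (4), and because \(a^A_j(1)=0\),

\[
a^B_j(z^B(h))\ge a^A_j(z^A(h))\quad\text{for all } j \text{ and } h.\tag{8}
\]

*(b) implies (a).* Let \(h_t\) be the health path in the absence of a transplant. Let \(\sigma^i\) be its first entrance time into \(\{h:z^i(h)=\gamma(h)\}\), with \(\sigma^i=\infty\) if death comes first. Conditioning on the path gives

\[
u^i(h)=E_h\Big[\mathbf 1\{\sigma^i<\infty\}\exp\Big(-\int_0^{\sigma^i}\pi(h_t)\,a^i_{j(h_t)}(z^i(h_t))\,dt\Big)\Big].\tag{9}
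\]

Since \(z^A\le z^B\), we have \(\sigma^A\le\sigma^B\). By (b), the quantity inside the expectation is no larger for B than for A on every path.

*(a) implies (c).* Suppose (4) fails for class \(j\) at a point \(\underline x\in[\gamma,1)\). By right-continuity, there is \(\bar x\in(\underline x,1)\) with

\[
a':=a^A_j(\bar x)>a^B_j(\psi(\underline x))=:a''.
\]

The set \(U=(\underline x,\bar x)\times(\psi(\underline x),\infty)\) satisfies the first hypothesis of Lemma 3. Fix \(x^*\in(\underline x,\bar x)\). Because \(\psi\) is strictly increasing, \((x^*,\psi(x^*))\in U\). We construct a simple patient whose values approximate this point.

Set \(x_0=y_0=0\) and \(x_s=\gamma+s(x^*-\gamma)/n\) for \(s=1,\dots,n\). Let \(y_s\) be the unique root of

\[
y_s=y_{s-1}+(x_s-x_{s-1})\,G(x_s,y_s).\tag{10}
\]

As \(n\to\infty\), \(y_1\to\psi(\gamma)\), by continuity of the root of the first equation in (3). For \(s\ge2\), the values \(\psi(x_s)\) satisfy (10) with error \(O(n^{-2})\), because \(G\) is Lipschitz on \([\gamma,x^*]\times[0,1]\). The map \(y\mapsto y-(x_s-x_{s-1})G(x_s,y)\) has slope at least one, so

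\[
|y_s-\psi(x_s)|\le|y_{s-1}-\psi(x_{s-1})|+O(n^{-2}).
\]

Thus \(y_n\to\psi(x^*)\). Fix \(n\) with \((x_n,y_n)\in U\).

Consider a simple patient with no waiting reward who passes through states \(g_n,\dots,g_1\) and then dies. Give \(g_s\) a class \(j_s\) that attains the maximum in \(G(x_s,y_s)\), and the priority \((x_s-x_{s-1})/\Phi^A_{j_s}(x_s)\). By induction in (2), using (10) and \(G(x,x)\ge1\), we obtain

\[
z^A(g_s)=x_s>\gamma,\qquad z^B(g_s)=y_s\ge x_s .
\]

Lemma 3 applies with \(g=g_n\). Hence (a) fails, and the ratio of exposures is unbounded.

It remains to obtain the stated jump matrix. Before applying Lemma 3, let each \(g_s\), \(s\ge2\), lead to death with probability \(\epsilon_0\) and to \(g_{s-1}\) otherwise. For small \(\epsilon_0>0\), the hypotheses of the lemma persist by continuity. In its proof, choose \(\epsilon\le\epsilon_0\). In the order

\[
f_1,\dots,f_N,\ g_n,\dots,g_1,\ f_{N+1},\ \text{death},
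\]

the jump matrix is upper triangular and its rows are stochastically increasing. ∎

**Proof of Theorem 2.** (a) Let \(\kappa=1/(1-\bar p)\) and \(\psi=\psi_\kappa\), which is concave by Lemma 2. Fix \(j\) and \(x\in[\gamma,1)\). Let \(x'=x+\Phi^A_j(x)\), which is less than 1 because \(\Phi^A_j(x)\le\bar p(1-x)\). Set \(\Delta=\psi(x')-\psi(x)\). Since \(\Phi^A_j\) is nonincreasing and \(\Phi^B_j\) is \(\bar p\)-Lipschitz,

\[
\Delta\ge\psi'(x')\Phi^A_j(x)\ge\kappa\,\Phi^B_j(\psi(x'))\ge\kappa\big[\Phi^B_j(\psi(x))-\bar p\Delta\big].
\]

Because \(1+\kappa\bar p=\kappa\), this gives \(\Delta\ge\Phi^B_j(\psi(x))\). By concavity, for every \(\pi\in[0,1]\),

\[
\psi\big(x+\pi\Phi^A_j(x)\big)\ge\psi(x)+\pi\Phi^B_j(\psi(x)).\tag{11}
\]

This inequality also holds at \(x=1\).

Apply \(\psi\) to (1) for region A, and use Jensen's inequality as in (6), followed by (11). Then \(\psi(z^A)\) satisfies (1) for region B with "\(\ge\)". Lemma 1 and \(C(\kappa)\) yield (8). Formula (9) holds with the exponential replaced by

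\[
\prod_{n<\sigma^i}\big[1-\pi(h_n)\,a^i_{j(h_n)}(z^i(h_{n+1}))\big],
\]

and the same pathwise comparison gives \(u^B\le u^A\).

(b) Apply the daily case of Lemma 3 to the simple patient constructed in the proof of Theorem 1. ∎

**Proof of Corollary 1.** Let \(l'<l\) be consecutive elements of the set formed by \(\gamma\) and the support points of \(\nu^A_j\) in \((\gamma,1]\). On \([l',l)\), the function \(a^A_j\) equals \(\nu^A_j([l,1])\). Since \(\psi_\kappa\) is continuous and strictly increasing, the infimum of \(a^B_j(\psi_\kappa(x))\) over this interval is \(\nu^B_j([\psi_\kappa(l),1])\). These intervals cover \([\gamma,1)\) by Assumption 2. For \(l=1\), the required inequality follows from Assumption 1. ∎

**Proof of Proposition 2.** Choose \(x\in(\gamma,1)\) with \(\Phi^B_j(x)>\Phi^A_j(x)\). We construct a simple patient with two states. State \(g_1\) has class \(j\), priority \(x/\Phi^A_j(x)\), and no waiting reward, and it leads to death. Its values are \(z^A(g_1)=x\) and \(z^B(g_1)=y\) for some \(y\in(x,1)\).

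State \(g_2\) has priority zero and waiting reward \(c\in(1-y,1-x)\), and it leads to \(g_1\). Its values are \(x+c<1\) and \(y+c>1\). Choose \(\bar x\in(x+c,1)\), and apply Lemma 3 with \(g=g_2\), \(U=(\gamma,\bar x)\times(1,\infty)\), \(a'=a^A_j(\bar x)\), and \(a''=0\). ∎

**Proof of Theorem 3.** Let \(\phi_k\) denote the curve \(\psi_1\) for the multiplier \(k\), and let \(y_k=\phi_k(\gamma)\). Separating variables in (3) gives

\[
\frac{y_k}{\Phi(y_k)}=\frac{k\gamma}{\Phi(\gamma)},\qquad
K(\phi_k(x))-K(y_k)=k\,[K(x)-K(\gamma)].\tag{12}
\]

The function \(\omega=\Phi K\) is locally Lipschitz, with right derivative \(1-R\). Thus \(R\) is nondecreasing if and only if \(\omega\) is concave.

Suppose \(R\) is nondecreasing. The definition of \(K(\gamma)\) gives \(1-R(\gamma)=\omega(\gamma)/\gamma\). Together with concavity, this implies that \(\omega(y)/y\) is nonincreasing on \([\gamma,1)\). The first equation in (12) then gives \(K(y_k)\le kK(\gamma)\), and the second gives \(K(\phi_k(x))\le kK(x)\). Therefore

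\[
a(x)K(x)=R(x)\le R(\phi_k(x))\le k\,a(\phi_k(x))K(x).
\]

This is \(C(1)\), and Theorem 1 applies.

Conversely, suppose every \(k>1\) is sparing. By Theorem 1 and Lemma 2, every \(\phi_k\) is concave. The right derivative of \(y/\Phi(y)\) at \(\gamma\) is \([\Phi(\gamma)+\gamma a(\gamma)]/\Phi(\gamma)^2\). As \(k\downarrow1\), the first equation in (12) therefore gives \((y_k-\gamma)/(k-1)\to\Phi(\gamma)K(\gamma)\). Since \(K'=1/\Phi\), the second equation gives

\[
K(\phi_k(x))-K(x)=(k-1)K(x)+o(k-1).
\]

Hence \((\phi_k(x)-x)/(k-1)\to\omega(x)\) for each \(x\in[\gamma,1)\). As a pointwise limit of concave functions, \(\omega\) is concave. ∎

**Proof of Corollary 2.** Let \(\zeta=1+m'=-a'\Phi/a^2\), where \(a'\) now denotes the derivative of \(a\). The function \(\zeta\) is continuous, nonnegative, and nonincreasing. Differentiation gives \(R'=(1-R\zeta)/m\). Since \(R(\gamma)=\gamma/(m(\gamma)+\gamma)\), the last hypothesis says that \(R\zeta\le1\) at \(\gamma\).

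On any interval where \(R\zeta>1\), both \(R\) and \(\zeta\) are nonincreasing, and so is their product. The product therefore cannot rise above 1. Thus \(R'\ge0\), and Theorem 3 applies. ∎

**Proof of Corollary 3.** Let \(a\), \(\Phi\), \(K\), and \(R\) be associated with the beta distribution. Then \(G(x,y)=k\Phi(y)/\Phi(x)\), so \(\psi_1=\phi_k\). Condition \(C(1)\) says that \(k_ja(\phi_k(x))\ge a(x)\) for all \(j\) and \(x\). Write \(\beta=\beta_2\) and \(\xi=1-x\).

(a) Here \(a=\xi^\beta\) and \(m=\xi/(\beta+1)\). If all \(k_j\) equal \(k\), then Corollary 2 and Theorem 1 give \(C(1)\). In general, \(K\sim(\beta+1)/(\beta a)\) as \(x\to1\), and (12) gives \(a(\phi_k(x))/a(x)\to1/k\). Hence \(C(1)\) fails for any class with \(k_j<k\).

(b) Rescaling the measure changes neither \(R\) nor \(\phi_k\). We may therefore assume that, as \(\xi\to0\),

\[
a=\xi^\beta\,[1-\chi\xi+O(\xi^2)],\qquad\chi=\frac{(\beta_1-1)\beta}{\beta+1}>0 .
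\]

Integrating, and using \(\beta>1\), we obtain

\[
\Phi=\frac{\xi^{\beta+1}}{\beta+1}\Big[1-\frac{\beta+1}{\beta+2}\chi\xi+O(\xi^2)\Big],\qquad
K=\frac{\beta+1}{\beta\,\xi^{\beta}}\Big[1+\frac{\beta(\beta+1)}{(\beta+2)(\beta-1)}\chi\xi+o(\xi)\Big].
\]

It follows that

\[
R=\frac{\beta+1}{\beta}\,[1+D\xi+o(\xi)],\qquad D=\frac{2\chi}{(\beta+2)(\beta-1)}>0 .
\]

By (12), \(K(\phi_k(x))=kK(x)[1+O(\xi^\beta)]\), and so \(1-\phi_k(x)\sim k^{-1/\beta}\xi\). Therefore

\[
\frac{k\,a(\phi_k(x))}{a(x)}=\frac{R(\phi_k(x))}{R(x)}\cdot\frac{kK(x)}{K(\phi_k(x))}
=1-D\,(1-k^{-1/\beta})\,\xi+o(\xi).
\]

This is less than 1 for small \(\xi\). Condition \(C(1)\) fails, and Theorem 1 completes the proof. ∎
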